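# Beyond Tolerance Limits: Estimating Exponentially Small Violation Probabilities of Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers based on tolerance limits, such as PT-LiRPA, need about $1/\delta$ samples to rule out violations of probability $\delta$. We show that the narrow ranges that neurons take on samples allow far smaller probabilities to be estimated. The result holds for networks with smooth activations and spectrally normalized, but otherwise arbitrary, weights.

Let the network have $m$ hidden neurons in $L$ layers and activation curvature $K$. Let the input be Gaussian or uniform on a box, with per-coordinate scale $\sigma$. Put $r=\sigma\sqrt{\log(1/\delta)}$, fix a resolution $\Delta\le r$, and let $\kappa=\max\{1,KLr^2/\Delta\}$. For every threshold $t$ outside a set of length $\Delta$, we estimate the probability that the output is at most $t$ to relative error $\eta$, provided this probability is at least $\delta$. At constant confidence, the number of forward and backward passes is
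$$\big(2m\log(1/\delta)\,r/\Delta\big)^{O(\kappa^2\log(2L\kappa))}\,\eta^{-4}.$$
For bounded $L$ and $\kappa$ this is polynomial in $\log(1/\delta)$.

At every threshold we also obtain a test that is sound with high confidence and complete up to a margin $O(\Delta)$. On a box, it extends to the entire region. Under randomized Gap-ETH, the dependence of the exponent on $\kappa$ is optimal up to logarithmic factors, and neither smoothness nor the exceptional set can be dropped.

## 1 Introduction

A formal verifier decides whether a network $f$ has a violating input in a perturbation region. It does not distinguish an isolated violation from a large unsafe set. Probabilistic verification asks how likely a violation is [1, 2, 3]. The probabilities that matter for safety are very small, and this is where sampling fails.

Marzari, Cicalese and Farinelli [4] observe that the range of a hidden neuron on random inputs is much narrower than its worst-case range. Their method, PT-LiRPA, linearizes the network on these sampled ranges. Wilks' tolerance limits [5] then control the uncovered fraction of the region, which is at best of order $1/n$ for $n$ samples.

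To go further into the tail, they give a Lipschitz estimate that needs exponentially many samples in the input dimension, and an extreme value extrapolation based on an asymptotic theorem of de Haan [6]. They point out that the extrapolation comes with no formula for the required sample size.

Two questions remain. (i) *Can narrow sampled ranges be used to measure probabilities exponentially smaller than the inverse sample size?* (ii) *Which property of the network determines the cost?*

**Our Contributions.** We answer both questions for networks with Lipschitz activation derivatives and weight matrices of spectral norm at most one. Any tanh, sigmoid or GELU network can be rescaled to this form, and its weight norms then enter the curvature $K$.

- **Relative error.** Theorem 4.3 estimates $\Pr[f(X)\le t]\ge\delta$ within a factor $1\pm\eta$, for all $t$ outside a set of length $\Delta$. The cost is polynomial when the depth $L$ and the parameter $\kappa=\max\{1,KL\sigma^2\log(1/\delta)/\Delta\}$ are bounded. For example, fix $K$, $L$ and $\Delta$, and take an $\ell_\infty$ ball of radius $\Theta(d^{-1/2})$ in $\mathbb R^d$. Unsafe volume fractions as small as $e^{-d}$ are then estimated in polynomial time. The unsafe set need not be convex or connected.
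- **Certificates.** Corollary 4.4 gives, at every threshold, a high-confidence test with an explicit sample bound that is complete up to a margin $O(\Delta)$. On a box, a suitable choice of $\delta$ makes it cover every point.
- **Optimality.** Under randomized Gap-ETH, time $2^{\Omega(\kappa^2)}$ is necessary. Time $(1/\delta)^{\Omega(1)}$ is necessary for ReLU networks, and also if no threshold may be excepted (Theorem 5.2).

The algorithm repeatedly tilts the input distribution. At each step it linearizes the network at a fresh sample and adds the gradients of $O(\kappa^2)$ random hidden neurons to the tilt. We show that some such step removes a quarter of the remaining gap, in log-likelihood, to the ideal importance sampler. The neuron ranges are narrow under every tilt, so the step can be repeated without using more neurons.

Section 2 covers related work and notation. Section 3 proves that a tilt can be improved, Section 4 gives the algorithm and the main theorem, and Section 5 gives the lower bounds.

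## 2 Related Work and Preliminaries

### 2.1 Related Work

**Formal Verification.** Linear relaxations [7] and, for smooth networks, Taylor bounds [8] certify worst-case properties, but do not measure the unsafe set. Exact ReLU verification stays hard under random parameter noise [9]. Our lower bound uses a cut construction of the kind found in [9, 10].

**Probabilistic Verification.** PROVEN [1] applies concentration inequalities to linear relaxations. Measuring the unsafe set is the #DNN-Verification problem [3], for which branch and bound gives sound bounds without a polynomial running time [11]. Multilevel splitting [2] reaches small probabilities, but its accuracy depends on the mixing of a Markov chain. Ford et al. [12] relate error rates under noise to adversarial distance, which is the role of our length $r$.

**Rare Events and Large Deviations.** Importance sampling from mixtures of exponential tilts is classical [13]. Bai et al. [14] find such mixtures for ReLU networks by mixed integer programming and prove asymptotic efficiency. Refitting a tilt by maximum likelihood is the idea behind the cross-entropy method [15].

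Nonlinear large deviation theory [16, 17, 18] approximates measures with low-complexity gradients by mixtures of product measures, and it motivates Lemma 3.4. Its error in the log-probability grows with the dimension or with the gradient complexity, so it does not give relative error. Koehler, Lee and Risteski [19] do obtain relative error for Ising models, whose energy is quadratic, when there are few large eigenvalues.

We know of no earlier relative-error guarantee, polynomial in $\log(1/\delta)$, for high-dimensional deep networks under norm and curvature bounds alone.

### 2.2 Notation and Problem Formulation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. A network with $L\ge1$ hidden layers computes
$$z_1(x)=W_1x+b_1,\qquad z_{k+1}(x)=W_{k+1}\,\phi_k(z_k(x))+b_{k+1},\qquad f(x)=z_{L+1}(x)\in\mathbb R,$$
where $x\in\mathbb R^d$ and $\phi_k$ acts coordinatewise. We write $z(x)\in\mathbb R^m$ for the vector of all hidden pre-activations.

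**Definition 2.1.** The network is *normalized with curvature $K$* if $\|W_k\|\le1$, $|\phi_k'|\le1$ and $\phi_k'$ is $K$-Lipschitz for all $k$. We put $H=KL$.

Every map $x\mapsto z_k(x)$ is then 1-Lipschitz. A network with norms $s_k=\|W_k\|$ and 1-Lipschitz activations of curvature $K_0$ is normalized by dividing $z_k$ by $s_1\cdots s_k$. This gives $K=K_0\max_{k\le L}s_1\cdots s_k$ and rescales the output.

**Definition 2.2.** For an input law $\mu$, the *violation probability* at threshold $t$ is $F(t)=\mu\{x:f(x)\le t\}$.

The law $\mu$ has a scale $\sigma$, defined in Section 2.3. Fix $\delta\in(0,1/e]$, put $V_0=\log(1/\delta)$ and $r=\sigma\sqrt{V_0}$, and fix $\Delta\in(0,r]$. Set
$$\beta=\frac{V_0}{\Delta},\qquad \kappa=\max\{1,\beta\sigma^2H\}=\max\Big\{1,\frac{KLr^2}{\Delta}\Big\},\qquad Q=\Big\lceil\frac{6mV_0r}{\Delta}\Big\rceil,\qquad \ell=\log Q .$$
Both $V_0$ and $\beta\sigma$ are at most $Q/6$, and $\ell\ge1+\log(2m)$.

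Our error will be measured against the envelope
$$F^*(t)=\max\Big\{\delta,\ \sup_{s\ge0}e^{-\beta s}F(t+s)\Big\}.$$
Call $t$ *regular* if $F^*(t)=F(t)$.

**Lemma 2.3.** For every $t$, $F(t)\le F^*(t)\le\max\{\delta,F(t+\Delta)\}$. The thresholds with $F(t)\ge\delta$ that are not regular form a set of Lebesgue measure at most $\Delta$.

*Proof.* The first claim holds because $e^{-\beta s}\le\delta$ for $s\ge\Delta$.

The second is the rising sun argument. On the half-line $\{F\ge\delta\}$,
$$\log F^*(t)=\beta t+\sup_{t'\ge t}\big(\log F(t')-\beta t'\big).$$
This function is nondecreasing and takes values in $[-V_0,0]$. If $t$ is not regular, right-continuity of $F$ makes the supremum constant on a right neighborhood of $t$. So $\log F^*$ has right derivative $\beta$ at $t$. The integral of the derivative of a monotone function is at most its total increase, so these points have measure at most $V_0/\beta=\Delta$. ∎

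### 2.3 Exponential Tilts

For $\theta\in\mathbb R^d$ let
$$\psi(\theta)=\log\int e^{\theta\cdot x}\,d\mu(x),\qquad \Lambda_\theta(x)=\theta\cdot x-\psi(\theta),\qquad d\mu_\theta=e^{\Lambda_\theta}\,d\mu .$$
The mean of $\mu_\theta$ is $\bar x_\theta=\nabla\psi(\theta)$.

**Definition 2.4.** The law $\mu$ is *$\sigma$-admissible* if it is log-concave, $\psi$ is finite everywhere, and every $\mu_\theta$ satisfies the log-Sobolev inequality $\mathrm{Ent}(\chi^2)\le2\sigma^2\,\mathbb E\|\nabla\chi\|^2$.

The law $N(x_0,\sigma^2I)$ is $\sigma$-admissible. The uniform law on $\mathcal C=\{x:\|x-x_0\|_\infty\le\varepsilon\}$ is admissible with $\sigma^2=2\varepsilon^2$.

To see this, take $x_0=0$. Each coordinate of a tilt has a density equal to an $\varepsilon^{-2}$-strongly log-concave function times $e^{u^2/(2\varepsilon^2)}\in[1,\sqrt e]$. The Bakry–Émery criterion, the Holley–Stroock perturbation lemma and tensorization [20] give the constant $\sqrt e\,\varepsilon^2$. In both examples $\psi$ has a closed form, and $\mu_\theta$ is sampled coordinate by coordinate.

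We use three standard consequences of the log-Sobolev inequality [20].

- **(T1)** If $\chi$ is 1-Lipschitz, then $\chi-\mathbb E_\theta\chi$ is sub-Gaussian with variance proxy $\sigma^2$. In particular, each tail at distance $u$ is at most $e^{-u^2/(2\sigma^2)}$.
- **(T2)** $\mathrm{Var}_\theta\,\chi\le\sigma^2\,\mathbb E_\theta\|\nabla\chi\|^2$. In particular, $\nabla^2\psi\preceq\sigma^2I$.
- **(T3)** If $\chi$ is 1-Lipschitz, then $\mathbb E_{\theta'}\chi-\mathbb E_\theta\chi\le\sigma\sqrt{2\,\mathrm{KL}(\mu_{\theta'}\|\mu_\theta)}$.

Integrating the union bound shows that centered sub-Gaussian variables $\xi_1,\dots,\xi_m$ with proxy $v$ satisfy
$$\mathbb E\max_j\xi_j^2\le2v(1+\log 2m)\le2v\ell. \tag{1}$$

## 3 Improving a Tilt via Sampled Reachable Sets

In Sections 3 and 4, $f$ is normalized with curvature $K$, the law $\mu$ is $\sigma$-admissible, and $t$ is fixed. Put $U=\{f\le t\}$ and $V=\lfloor\log(1/F^*(t))\rfloor$. Then $0\le V\le V_0$, and
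$$F(t+s)\le e^{\beta s-V}\quad\text{for all }s\ge0,\qquad e^{-V}\le eF^*(t). \tag{2}$$

We would like an importance sampler that raises the likelihood of each $x\in U$ by the factor $e^V$. Say that $\theta$ has *deficit at most $D$ at $x$* if $\Lambda_\theta(x)\ge V-D$. The zero tilt has deficit at most $V_0$ everywhere.

To a level $D$ we attach the quantities
$$\rho=5\sigma\sqrt D,\qquad B=\frac{5\kappa\sqrt D}{\sigma},\qquad w=7\sigma\sqrt\ell,\qquad \tau=\frac1{1600\kappa}.$$
The level is *fine* if $H\rho\le\tau$, and *coarse* otherwise. In this section we assume $C_0\kappa^2\ell\le D\le V_0$, where $C_0=2\cdot10^7$. Direct substitution gives
$$\beta H\rho\le B,\qquad \beta H\rho^2\le25\kappa D,\qquad 7Bw\le D/16,\qquad \sigma B\le D\le Q/6. \tag{3}$$

### 3.1 Linearization at a Sample

Let $q_j(x)$ be the derivative of the output with respect to the post-activation of neuron $j$. Within each layer, these derivatives form a vector of norm at most 1.

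Fix an *anchor* $y_0\in\mathbb R^d$. Let $J$ be the Jacobian of $z$ at $y_0$, and put
$$g=\nabla f(y_0),\qquad R(x)=f(x)-g\cdot x .$$

- At a coarse level, let $S$ be the set of all hidden neurons and put $\omega=0$.
- At a fine level, let $S=\{j:|q_j(y_0)|\ge\tau\}$ and put $\omega=2\tau$. In this case $|S|\le L/\tau^2$.

Let $J_S$ consist of the rows of $J$ indexed by $S$. All rows have norm at most 1.

The next lemma is deterministic. That small sensitivities $q_j$ contribute little curvature is an observation of Liu, Zhu and Belkin [21].

**Lemma 3.1.**

(a) Both $\|\nabla f(x)-g\|$ and $|q_j(x)-q_j(y_0)|$ are at most $H\|z(x)-z(y_0)\|_\infty$.

(b) For all $y$ and $\xi$,
$$|R(y+\xi)-R(y)-R(y_0+\xi)+R(y_0)|\le H\,\|\xi\|\,\|z(y)-z(y_0)\|_\infty .$$

(c) If $\|\xi\|,\|\xi'\|\le\rho$, then $|R(y_0+\xi)-R(y_0+\xi')|$ is at most
$$\min\big\{2H\rho^2,\ \ H\rho\,\|J_S(\xi-\xi')\|_\infty+2H\rho^2\omega\big\}.$$

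*Proof.* (a) Let $\Gamma_k(x)=\mathrm{diag}\,\phi_k'(z_k(x))$. The gradient, and each layer of $q$, is a product of matrices of norm at most 1. At most $L$ factors are of the form $\Gamma_k$, and each of these changes by at most $K\|z(x)-z(y_0)\|_\infty$. Replace them one at a time.

(b) For layer $k$ write
$$a=z_k(y_0),\quad e=z_k(y)-a,\quad u=z_k(y_0+\xi)-a,\quad E_k=z_k(y+\xi)-a-e-u .$$
Then $E_1=0$ and
$$E_{k+1}=W_{k+1}\big[\phi_k(a+e+u+E_k)-\phi_k(a+e)-\phi_k(a+u)+\phi_k(a)\big].$$
Removing $E_k$ from the first argument changes the bracket by at most $\|E_k\|$. What remains is a mixed second difference, whose $j$th coordinate is at most $K|e_j||u_j|$ in absolute value. Hence
$$\|E_{k+1}\|\le\|E_k\|+K\|e\|_\infty\|\xi\|.$$
The quantity to be bounded is $|E_{L+1}|$, since the linear part of $R$ cancels.

(c) Put $u=\xi-\xi'$, and let $x$ lie on the segment between $y_0+\xi$ and $y_0+\xi'$. Then $\|x-y_0\|\le\rho$ and $\|u\|\le2\rho$, so (a) gives the first bound. For the second, telescoping the product gives
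$$(\nabla f(x)-g)\cdot u=\sum_{j=1}^m q_j(x)\,c_j\,(Ju)_j ,$$
where $c_j$ is the change in the activation derivative of neuron $j$ between $y_0$ and $x$.

Within each layer, $c$ has norm at most $K\rho$ and $Ju$ has norm at most $2\rho$. By Cauchy–Schwarz in each layer, the terms with $j\in S$ contribute at most $H\rho\|J_Su\|_\infty$.

Terms with $j\notin S$ occur only at fine levels. For them, (a) gives $|q_j(x)|\le\tau+H\rho\le\omega$, so they contribute at most $2H\rho^2\omega$. Integrate along the segment. ∎

Part (b) is where sampled ranges enter. Two inputs whose neurons lie in the same narrow intervals respond almost identically to *every* perturbation, even if the inputs are far apart.

**Lemma 3.2 (Linearization from sampled ranges).** Fix $\theta$. Call the anchor *good* if
$$\mathbb E_{Y\sim\mu_\theta}\|z(Y)-z(y_0)\|_\infty^2\le8\sigma^2\ell.$$
An anchor drawn from $\mu_\theta$ is good with probability at least $1/2$. For a good anchor there is a set $G\subseteq\mathbb R^d$ such that:

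(a) $\mu_{\theta'}(G)\ge1-e^{-2D}$ whenever $\mathrm{KL}(\mu_{\theta'}\|\mu_\theta)\le D$;

(b) $\beta|R(x)-R(x')|\le B\|J_S(x-x')\|_\infty+6Bw+D/16$ for all $x,x'\in G$;

(c) $\beta|R(x)-R(x')|\le51\kappa D$ for all $x,x'\in G$.

*Proof.* For independent $Y,Y_0\sim\mu_\theta$, each coordinate of $z(Y)-z(Y_0)$ is centered with proxy $2\sigma^2$. The first claim follows from (1) and Markov's inequality.

Fix a good anchor. Let $A$ be the closed set of points $y$ with
$$\|z(y)-z(y_0)\|_\infty\le w,\qquad \|J(y-\bar x_\theta)\|_\infty\le w,\qquad |R(y)-\mathbb E_\theta R|\le H\sigma w .$$
The three left-hand sides have second moments at most $8\sigma^2\ell$, $2\sigma^2\ell$ and $8H^2\sigma^4\ell$. These follow, in order, from goodness, from (1), and from (T2) with Lemma 3.1(a). Each condition therefore fails with probability at most $8/49$, and $\mu_\theta(A)\ge1/2$.

Let $\chi=\mathrm{dist}(\cdot,A)$ and $G=\{\chi\le\rho\}$. Since $\chi$ vanishes with probability at least $1/2$, (T1) gives $\mathbb E_\theta\chi\le\sigma\sqrt{2\log2}$. By (T3),
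$$\mathbb E_{\theta'}\chi\le\sigma\sqrt{2\log 2}+\sigma\sqrt{2D}\le3\sigma\sqrt D .$$
Now (T1) under $\mu_{\theta'}$ gives (a).

Write $x=y+\xi$ and $x'=y'+\xi'$, with $y,y'\in A$ and $\|\xi\|,\|\xi'\|\le\rho$. Applying Lemma 3.1(b) twice,
$$|R(x)-R(x')|\le2H\sigma w+2H\rho w+|R(y_0+\xi)-R(y_0+\xi')| .$$
After multiplication by $\beta$, the first two terms are at most $4Bw$. The first bound in Lemma 3.1(c), together with (3), gives (c).

For (b), use the second bound in Lemma 3.1(c), along with
$$\|J_S(\xi-\xi')\|_\infty\le\|J_S(x-x')\|_\infty+2w,\qquad 2\beta H\rho^2\omega\le100\kappa\tau D=D/16.\qquad ∎$$

### 3.2 Reducing the Deficit

We need a lower bound on the probability of a small window around the mean. The proof is a standard entropy argument.

**Lemma 3.3.** Let $Y$ be a centered log-concave vector in $\mathbb R^2$ whose coordinates have standard deviations $s_1,s_2$. Then
$$\Pr[\|Y\|_\infty\le1]\ge\frac1{5(1+s_1)(1+s_2)}.$$

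*Proof.* Let $Z$ be $Y$ plus an independent uniform point of $[-1,1]^2$. Its density $\pi(u)=\frac14\Pr[\|Y-u\|_\infty\le1]$ is log-concave. By Jensen's inequality and the Gaussian bound on entropy,
$$\log\pi(0)\ge\mathbb E\log\pi(Z)\ge-\log\Big(18\sqrt{(s_1^2+\tfrac13)(s_2^2+\tfrac13)}\Big).$$
Multiplying $\pi(0)$ by 4 gives the claim. ∎

Consider the family of tilts
$$\theta(a,s,\lambda)=a\theta-sg+J_S^{\top}\lambda,\qquad (a,s,\lambda)\in\Pi=[0,1]\times[0,\beta]\times\{\|\lambda\|_1\le B\}.$$
For $x\in U$ define the concave function
$$\Phi_x(a,s,\lambda)=a\,\theta\cdot x-s\,(t-R(x))+\lambda\cdot J_Sx-\psi(\theta(a,s,\lambda)).$$
Since $g\cdot x=f(x)-R(x)\le t-R(x)$, we have
$$\Lambda_{\theta(a,s,\lambda)}(x)\ge\Phi_x(a,s,\lambda). \tag{4}$$

The following lemma is the main step. The tilt that best fits $x$ produces inputs that violate the property almost as much as $x$ does. If that tilt were too close to $\mu$, violations would be more frequent than (2) allows.

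**Lemma 3.4 (Deficit reduction).** Suppose that $\sigma\|\theta\|\le Q^2/9-Q/3$ and that the anchor is good. If $x\in U\cap G$ and $\Lambda_\theta(x)\ge V-D$, then
$$\max_\Pi\Phi_x\ge V-D/4 .$$

*Proof.* Let $\Phi^*$ be the maximum and $\theta'$ the tilt at a maximizer. We may assume $\Phi^*\le V$. Put
$$\bar x=\bar x_{\theta'},\qquad u=x-\bar x,\qquad v=t-R(x)-g\cdot\bar x,\qquad I=\Lambda_{\theta'}(\bar x).$$

*Step 1: optimality.* The gradient of $\Phi_x$ at the maximizer is $(\theta\cdot u,\,-v,\,J_Su)$. The maximizer also maximizes this linear functional over $\Pi$, and the resulting value is
$$h=(\theta\cdot u)_++\beta(-v)_++B\|J_Su\|_\infty .$$
Substituting $x=\bar x+u$ and $t-R(x)=g\cdot\bar x+v$ into $\Phi_x$ gives $\Phi^*=h+I$.

*Step 2: the new tilt is close to the old one.* We have
$$\mathrm{KL}(\mu_{\theta'}\|\mu_\theta)=I-\Lambda_\theta(\bar x)=I+\theta\cdot u-\Lambda_\theta(x)\le\Phi^*-\Lambda_\theta(x)\le D .$$
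This is a form of Csiszár's Pythagorean inequality [22]. It allows us to apply Lemma 3.2(a) to $\theta'$.

*Step 3: a likely event.* Let $X\sim\mu_{\theta'}$ and $Y=X-\bar x$. Let $\mathcal E$ be the event that
$$X\in G,\qquad \|JY\|_\infty\le w,\qquad |\beta g\cdot Y|\le1,\qquad |\theta'\cdot Y|\le1 .$$
By (3), $\sigma\|\theta'\|\le\sigma\|\theta\|+\sigma\beta+\sigma B\le Q^2/9$. By (T2) and Lemma 3.3, the last two conditions hold together with probability at least $2Q^{-3}$. The first two fail with total probability at most $e^{-2D}+2me^{-49\ell/2}\le Q^{-3}$. Hence $\mu_{\theta'}(\mathcal E)\ge Q^{-3}$.

On $\mathcal E$ we have $\Lambda_{\theta'}(X)\le I+1$. Therefore
$$\mu(\mathcal E)\ge e^{-I-1-3\ell}.$$

*Step 4: this event consists of near-violations.* On $\mathcal E$, Lemma 3.2(b) and (3) give
$$\begin{aligned}\beta(f(X)-t)&=\beta\big(R(X)-R(x)\big)+\beta g\cdot Y-\beta v\\&\le B\|J_Su\|_\infty+7Bw+D/16+1+\beta(-v)_+\\&\le h+D/8+1 .\end{aligned}$$
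By (2), $\mu(\mathcal E)\le e^{h+D/8+1-V}$. Comparing this with Step 3,
$$\Phi^*=h+I\ge V-D/8-2-3\ell\ge V-D/4.\qquad ∎$$

## 4 A Framework for Estimation and Verification

The improved tilt in Lemma 3.4 depends on $x$, which is unknown. We now show that it can be guessed from a short list. Put
$$T=\lceil200\kappa^2\rceil,\qquad I_0=\lceil817\kappa\rceil,\qquad D_k=(3/4)^kV_0 .$$
Let $m_k=m$ if $D_k$ is coarse, and $m_k=L/\tau^2$ if it is fine. For an accuracy $\eta\in(0,1/2]$, define
$$N_k=4(2I_0+1)(2m_k+1)^T,\qquad N=(V_0+1)\prod_{k\ge0:\,D_k\ge1}4N_k,\qquad D_*=C_0\kappa^2\ell+\log(N/\eta).$$

The product has at most $1+\log_{4/3}V_0\le2V_0\le Q/3$ factors. Because $\Delta\le r$, we have $Hr\le\kappa$, so a coarse level satisfies $D>V_0/(8000\kappa^2)^2$. There are therefore only $O(\log2\kappa)$ coarse levels. It follows that
$$\log N=O\big(\kappa^2\log(2\kappa)\log(2m)+\kappa^2\log(2L\kappa)\log(2V_0)\big)=O\big(\kappa^2\log(2L\kappa)\,\ell\big). \tag{5}$$

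> **Algorithm 1: RandomTilt**
>
> 1. Draw $\hat V$ uniformly from $\{0,\dots,\lfloor V_0\rfloor\}$. Set $\theta=0$ and $D=V_0$.
> 2. While $D\ge D_*$:
>    1. Draw $y_0,y_1\sim\mu_\theta$ independently. Use $y_0$ as the anchor that defines $g,J,S,R$.
>    2. Let $\lambda$ be $B/T$ times the sum of $T$ independent uniform elements of $\{0\}\cup\{\pm e_j:j\in S\}$.
>    3. Let $\gamma=R(y_1)+iD/(16\beta)$, where $i$ is uniform in $\{-I_0,\dots,I_0\}$.
>    4. Over the grid $a,\ s/\beta\in\{0,Q^{-2},2Q^{-2},\dots,1\}$, maximize
>    $$\hat\Phi(a,s)=a\big(\psi(\theta)+\hat V-D\big)-s(t-\gamma)-\psi(\theta(a,s,\lambda)).$$
>    5. With probability $1/2$, replace $\theta$ by $\theta(a,s,\lambda)$.
>    6. Replace $D$ by $3D/4$.
> 3. Return $\theta$.

Each round takes $O(1)$ forward and backward passes and increases $\sigma\|\theta\|$ by at most $Q/3$. There are at most $Q/3$ rounds, so the norm hypothesis of Lemma 3.4 holds at the start of each one.

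**Lemma 4.1 (One round).** Suppose that in the round at level $D=D_k$ we have $\hat V=V$, the anchor is good, $x\in U\cap G$, and $\Lambda_\theta(x)\ge V-D$. With probability at least $1/N_k$ over the remaining choices, the round ends with deficit at most $3D/4$ at $x$.

*Proof.* If the deficit is already at most $3D/4$, it suffices to keep $\theta$, which happens with probability $1/2$. So assume
$$0\le\theta\cdot x-\big(\psi(\theta)+V-D\big)\le D/4. \tag{6}$$

We round a maximizer of $\Phi_x$ at random, without bias, by Maurey's method [23]. Replace $\lambda$ by the average of $T$ independent vectors from $\{0\}\cup\{\pm Be_j:j\in S\}$, each with mean $\lambda$. Independently round $a$ and $s$ to neighboring grid points.

Apart from $\psi$, the function $\Phi_x$ is linear in its arguments. By (T2), the expected loss is at most
$$\frac{\sigma^2}{2}\Big(\frac{B^2}{T}+\frac{\|\theta\|^2+\beta^2}{4Q^4}\Big)\le\frac D{16}+1 .$$
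By Lemma 3.4, some rounded triple therefore satisfies $\Phi_x(\tilde a,\tilde s,\tilde\lambda)\ge V-5D/16-1$. Step 2.2 draws $\tilde\lambda$ with probability at least $(2m_k+1)^{-T}$.

With probability at least $1/2$ we have $y_1\in G$. Lemma 3.2(c) then shows that some allowed $i$ gives $0\le R(x)-\gamma\le D/(16\beta)$. Suppose this $i$ and $\tilde\lambda$ are drawn. By (6), for all $a$ and $s$,
$$0\le\Phi_x(a,s,\tilde\lambda)-\tilde\lambda\cdot J_Sx-\hat\Phi(a,s)\le5D/16 .$$
The pair chosen in step 2.4 thus has
$$\Phi_x(a,s,\tilde\lambda)\ge V-10D/16-1\ge V-3D/4.$$
It is adopted with probability $1/2$, and (4) completes the proof. ∎

**Proposition 4.2 (Few tilts dominate the violations).** Run Algorithm 1 independently $M=\lceil N\log(100/\eta)\rceil$ times, and let $\nu$ be the uniform mixture of the resulting tilted laws. Put
$$U'=\Big\{x\in U:\frac{d\mu}{d\nu}(x)>Me^{D_*-V}\Big\}.$$
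Then $\mathbb E\,\mu(U')\le\eta e^{-V}/50$.

*Proof.* Consider a single run, and fix $x\in U$. Let $p_k(x)$ be the probability that $\hat V=V$ and that, after $k$ rounds, the deficit at $x$ is at most $D_k$. Let $e_k(x)$ be the probability that, in addition, the next anchor is good but $x\notin G$.

We have $p_0(x)\ge1/(V_0+1)$. Lemmas 3.2 and 4.1 give
$$p_{k+1}(x)\ge\frac{p_k(x)/2-e_k(x)}{N_k}. \tag{7}$$

Wherever the deficit is at most $D_k$, we have $d\mu/d\mu_\theta\le e^{D_k-V}$. By Fubini's theorem and Lemma 3.2(a),
$$\int_Ue_k\,d\mu\le e^{D_k-V}e^{-2D_k}\le e^{-V-D_*}.$$
Let $\mathcal B$ be the set of $x\in U$ with $e_k(x)>1/(4N)$ in some round. Markov's inequality gives
$$\mu(\mathcal B)\le4NQ\,e^{-V-D_*}\le\eta e^{-V}/100.$$

For $x\in U\setminus\mathcal B$, induction in (7) gives $p_k(x)\ge1/N$ and $p_{k+1}(x)\ge p_k(x)/(4N_k)$ in every round. The final level is below $D_*$. So one run returns a tilt with $\Lambda_\theta(x)\ge V-D_*$ with probability at least $1/N$.

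If any of the $M$ runs does so, then $x\notin U'$. All of them fail with probability at most $\eta/100$. Since $\mu(U)\le e^{-V}$, the claim follows. ∎

> **Algorithm 2: Estimate**
>
> 1. Build $\nu$ as in Proposition 4.2.
> 2. Draw $X_1,\dots,X_n\sim\nu$ independently, where $n=\lceil200Me^{D_*}/\eta^2\rceil$.
> 3. Compute $\frac1n\sum_i\mathbf 1\{f(X_i)\le t\}\,\frac{d\mu}{d\nu}(X_i)$.
> 4. Return the median $\hat F$ of $O(\log(1/p))$ independent repetitions of steps 1–3.

**Theorem 4.3 (Main theorem).** Let $f$ be normalized with curvature $K$, and let $\mu$ be $\sigma$-admissible. Let $\delta\in(0,1/e]$, $\Delta\in(0,r]$ and $\eta,p\in(0,1/2]$. For every threshold $t$, with probability at least $1-p$,
$$|\hat F-F(t)|\le\eta F^*(t)\le\eta\max\{\delta,F(t+\Delta)\}.$$
In particular, $|\hat F-F(t)|\le\eta F(t)$ with this probability for every $t$ with $F(t)\ge\delta$, outside a set of measure at most $\Delta$.

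For an absolute constant $C$, the number of forward and backward passes is at most
$$Q^{\,C\kappa^2\log(2L\kappa)}\;\eta^{-4}\log(1/p).$$
For Gaussian or box noise, the number of other real arithmetic operations is polynomial in this bound and $d$.

*Proof.* Let $\tilde F$ be the result of one repetition. As in [24], split it into the contributions of $U\setminus U'$ and of $U'$, and condition on $\nu$.

The second part is nonnegative and has mean $\mu(U')$. The first has mean $F(t)-\mu(U')$, and each of its summands is at most $Me^{D_*-V}$. By (2), its variance is at most
$$\frac{Me^{D_*-V}F(t)}{n}\le\frac{e\,\eta^2F^*(t)^2}{200}.$$
Proposition 4.2 now gives
$$\mathbb E|\tilde F-F(t)|\le2\,\mathbb E\,\mu(U')+\sqrt{e/200}\;\eta F^*(t)\le\Big(\frac e{25}+\sqrt{\frac e{200}}\Big)\eta F^*(t)\le\frac{\eta F^*(t)}4 .$$
Each repetition is accurate with probability at least $3/4$, and the median raises this to $1-p$. Lemma 2.3 gives the remaining accuracy claims.

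The cost follows from (5), together with $M=O(N/\eta)$ and $e^{D_*}=Q^{C_0\kappa^2}N/\eta$. The ratio $d\nu/d\mu=M^{-1}\sum_i e^{\Lambda_{\theta_i}}$ is explicit. ∎

When $\Delta$ is a constant fraction of $r$, we have $\kappa^2=O(1+\sigma^2K^2L^2\log(1/\delta))$. Up to logarithmic factors in the exponent, the $1/\delta$ of tolerance limits is then replaced by $(1/\delta)^{O(\sigma^2K^2L^2)}$.

A verifier does not know whether its threshold is regular. The following test does not need to.

**Corollary 4.4 (Certificates).** Under the hypotheses of Theorem 4.3, the following hold for every $t$, using $O(\log(1/p))$ calls to Algorithm 2.

(a) There is a test that, with probability at least $1-p$, rejects if $F(t)\ge\delta$ and accepts if $F(t+3\Delta)<\delta/2$.

(b) Let $\mathcal C$ be an $\ell_\infty$ ball of radius $\varepsilon$, and let $\Delta\le\varepsilon\sqrt d$. There is a test that, with probability at least $1-p$, rejects if $\min_{\mathcal C}f\le t$ and accepts if $\min_{\mathcal C}f>t+4\Delta$. It uses $\delta=(\Delta/(3\varepsilon\sqrt d))^d$, so that
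$$\kappa=\max\Big\{1,\ \frac{2KL\varepsilon^2d}{\Delta}\log\frac{3\varepsilon\sqrt d}{\Delta}\Big\}.$$

*Proof.* (a) Draw $k=\lceil\log_2(2/p)\rceil$ independent uniform thresholds in $[t,t+2\Delta]$. Estimate $F$ at each, with $\eta=1/4$ and failure probability $p/(2k)$. Accept if all estimates are below $3\delta/4$.

If $F(t)\ge\delta$, Lemma 2.3 shows that some threshold is regular with probability at least $1-p/2$. An accurate estimate there is at least $3\delta/4$. If $F(t+3\Delta)<\delta/2$, then $F^*=\delta$ at all the thresholds, and accurate estimates are below $3\delta/4$.

(b) Apply (a) at $t+\Delta$, with $\mu$ uniform on $\mathcal C$. Suppose $f(x)\le t$ for some $x\in\mathcal C$. Shrinking $\mathcal C$ toward $x$ by the factor $\Delta/(3\varepsilon\sqrt d)$ gives a set of measure $\delta$ within distance $\Delta$ of $x$. Hence $F(t+\Delta)\ge\delta$. If instead $\min_{\mathcal C}f>t+4\Delta$, then $F(t+4\Delta)=0$. ∎

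Part (b) also applies to the subnetwork that computes a hidden pre-activation, or its negative. It therefore tests a proposed intermediate bound on the whole region with an explicit sample size.

## 5 Optimality

We consider three questions.

- **Q1.** *Could uniform samples, with a suitable extrapolation, do the same?*
- **Q2.** *Is the exponent $\kappa^2$ necessary?*
- **Q3.** *Are smoothness and the exceptional thresholds necessary?*

In this section $\mu$ is uniform on $[-\varepsilon,\varepsilon]^d$ and $L=1$. Let $h_K$ be the Huber function, equal to $Ku^2/2$ for $|u|\le1/K$ and to $|u|-1/(2K)$ otherwise.

**Answer to Q1.** They could not, even for bounded $\kappa$.

**Proposition 5.1.** Let $K=1/(\varepsilon\sqrt d)$ and $\Delta=\varepsilon\sqrt d/40$, so that $\kappa=O(1)$ in Corollary 4.4(b). Any test with the guarantee of that corollary that sees only the values of the neurons at $n$ uniform samples needs $n\ge(1-2p)e^{d/8}$.

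*Proof.* Take one hidden neuron $z=d^{-1/2}\sum_ix_i-\varepsilon\sqrt d/2$ with activation $h_K(\max\{z,0\})$, and let the output weight be $-1$ or $0$. The minima are $-\varepsilon\sqrt d/8$ and $0$. At $t=-\varepsilon\sqrt d/8$, the test must reject the first network and accept the second.

By Hoeffding's inequality, $\Pr[z>0]\le e^{-d/8}$. The two sets of observations therefore coincide with probability at least $1-ne^{-d/8}$. ∎

**Answers to Q2 and Q3.** We use the following standard consequence of randomized Gap-ETH [25, 26] and the linear-size reductions of [27].

> There are constants $k\ge2$ and $c\in(0,1)$ with the following property. Given an integer $a$ and a graph with $v$ vertices and degrees at most $k$, no randomized algorithm running in time $O(2^{cv})$ distinguishes maximum cut at least $a$ from maximum cut at most $a-cv$.

At a regular threshold, Algorithm 2 finds a violating input with probability at least $1-p$, because its estimate is then positive.

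**Theorem 5.2.** Assume randomized Gap-ETH. The following hold for normalized networks with $\Delta=\Theta(r)$ and for algorithms with success probability $3/4$.

(a) Fix a perfect square $b$ and let $K=1/(\varepsilon\sqrt b)$. Finding a violating input at regular thresholds takes time $2^{\Omega(\kappa^2)}=(1/\delta)^{\Omega(\sigma^2K^2)}$ in the worst case, with constants in the exponent independent of $b$.

(b) For ReLU networks with $\|W_k\|\le1$, the same task takes time $(1/\delta)^{\Omega(1)}$.

(c) For any fixed $K>0$, estimating $F(t)$ within $\frac14\max\{\delta,F(t)\}$ at all thresholds takes time $(1/\delta)^{\Omega(1)}$.

*Proof.* (a) Let $d=vb$. Give each vertex $u$ a block of $b$ coordinates, and let $y_u$ be their sum divided by $\sqrt b$. Define
$$f(x)=-\frac1{\sqrt{kv}}\sum_{\{u,u'\}\in E}h_K\Big(\frac{y_u-y_{u'}}{\sqrt{2k}}\Big).$$
The graph Laplacian has norm at most $2k$, so this network is normalized. Rounding the two square roots up to integers would change only constants.

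Since $f$ is concave in $y$, its minimum is attained at some $y\in\{\pm\varepsilon\sqrt b\}^v$. It equals $-\varepsilon\sqrt b/(k\sqrt{kv})$ times the maximum cut. Thus, for a known $t_0$, the two cases give
$$\min f\le t_0\qquad\text{or}\qquad\min f\ge t_0+\zeta,$$
where $\zeta=c_1\varepsilon\sqrt d$ and $c_1=ck^{-3/2}$.

Put $\delta=(c_1/4)^d$ and $\Delta=\zeta/4$, and draw $t$ uniformly from $[t_0+\zeta/2,\,t_0+\zeta)$.

- In the first case, shrinking the box toward a minimizer shows that $F(t)\ge\delta$. By Lemma 2.3, $t$ is regular with probability at least $1/2$.
- In the second case, no violating input exists.

A constant number of time-limited runs, with each returned input checked, therefore distinguishes the cases. Finally, $r=\Theta(\varepsilon\sqrt d)=\Theta(\Delta)$ and $\kappa^2=\Theta(v)=\Theta(\sigma^2K^2\log(1/\delta))$.

(b) Take $b=1$ and replace $h_K(u)$ by $\mathrm{ReLU}(u/2)+\mathrm{ReLU}(-u/2)$. Both weight matrices still have norm at most 1. The gap is still a constant times $\varepsilon\sqrt d$, and $\log(1/\delta)=\Theta(v)$. The same argument applies.

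(c) We may assume $K\le1/\varepsilon$. Take $b=1$. Using $h_K$ in place of $h_{1/\varepsilon}$ multiplies $f$ on the box by $K\varepsilon$. At the rescaled threshold, the two cases give $F(t)\ge\delta$ and $F(t)=0$, which the estimate distinguishes. ∎

In part (a), $Q$ is polynomial in $\kappa$. The exponent of $Q$ in Theorem 4.3 therefore cannot be reduced to $o(\kappa^2/\log\kappa)$ by any algorithm that also returns a violating input.

## 6 Assumptions and Limitations

The running time is polynomial only for bounded $L$ and $\kappa$. Through normalization, $\kappa$ contains products of spectral norms, which are large for many trained networks. The absolute constants are also large. Theorem 4.3 is a complexity result, and we have not implemented the algorithm.

Relative error is guaranteed only at regular thresholds. Elsewhere the error is relative to $F^*(t)$, and Corollary 4.4 needs a margin. ReLU networks are not covered. Theorem 5.2 shows that these two restrictions cannot be removed in the worst case. It remains open whether the norm products can be replaced by Jacobian norms observed on the samples.

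## 7 Conclusion

Sampled neuron ranges need not contain the worst case to be useful. For smooth normalized networks, their narrowness under every tilt allows an importance sampler to be improved repeatedly, each time from a short list of candidates. For bounded depth and $\kappa$, this gives relative-error estimates of exponentially small violation probabilities in polynomial time at regular thresholds, as well as high-confidence certificates for entire boxes up to a margin. Under randomized Gap-ETH, the dependence on $\kappa$ is close to the best possible.

## References

[1] T.-W. Weng et al. PROVEN: Verifying robustness of neural networks with a probabilistic approach. ICML, 2019.

[2] S. Webb, T. Rainforth, Y. W. Teh, M. P. Kumar. A statistical approach to assessing neural network robustness. ICLR, 2019.

[3] L. Marzari, D. Corsi, F. Cicalese, A. Farinelli. The #DNN-Verification problem: Counting unsafe inputs for deep neural networks. IJCAI, 2023.

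[4] L. Marzari, F. Cicalese, A. Farinelli. Probabilistically tightened linear relaxation-based perturbation analysis for neural network verification. JAIR; arXiv:2507.05405, 2025.

[5] S. S. Wilks. Statistical prediction with special reference to the problem of tolerance limits. Ann. Math. Statist., 1942.

[6] L. de Haan. Estimation of the minimum of a function using order statistics. J. Amer. Statist. Assoc., 1981.

[7] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.

[8] T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.

[9] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.

[10] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. COLT, 2025.

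[11] D. Boetius, S. Leue, T. Sutter. Solving probabilistic verification problems of neural networks using branch and bound. ICML, 2025.

[12] N. Ford, J. Gilmer, N. Carlini, E. D. Cubuk. Adversarial examples are a natural consequence of test error in noise. arXiv:1901.10513, 2019.

[13] J. S. Sadowsky, J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. IEEE Trans. Inform. Theory, 1990.

[14] Y. Bai, Z. Huang, H. Lam, D. Zhao. Rare-event simulation for neural network and random forest predictors. ACM Trans. Model. Comput. Simul., 2022.

[15] R. Y. Rubinstein. Optimization of computer simulation models with rare events. European J. Oper. Res., 1997.

[16] S. Chatterjee, A. Dembo. Nonlinear large deviations. Adv. Math., 2016.

[17] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal., 2018.

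[18] T. Austin. The structure of low-complexity Gibbs measures on product spaces. Ann. Probab., 2019.

[19] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.

[20] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

[22] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[24] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[25] I. Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

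[26] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[27] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. System Sci., 1991.
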